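# Client selection for federated learning with independent delays and fixed energy costs: $O(\sqrt{JNT})$ regret under every feasible budget

Claude

*Autonomous unpublished manuscript*

**Keywords:** Client selection; Combinatorial multi-armed bandit; Federated learning; Energy budget; Minimax regret

## Abstract

In each of $T$ rounds, a federated learning server chooses $J$ disjoint groups of $k$ clients out of $N$. Each group waits for its slowest member, and each client has a total energy budget. Zhu et al. (2024) bounded the regret of this problem when no budget can bind, and their time-averaged bound does not tend to zero. We treat binding budgets, for delays in $[0,1]$ that are independent across clients and i.i.d. over time.

When each client's energy per round is fixed and known, we give an algorithm that fills every group and never exceeds a budget. Its regret against the best policy that knows the delay distributions is at most $43\sqrt{JNT}$. This holds for every $k$ and every feasible budget vector, including those with no slack. For $N\ge4Jk$ and equal budgets allowing at least four times the required participation, we prove a lower bound of $\min\{JT,\sqrt{JNT}\}/1000$.

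For random energy with peak-to-mean ratio at most a known $\nu$, a second algorithm keeps all budgets and has regret at most $28\sqrt{\nu JNT}$. It requires either permission to leave groups empty at the timeout cost, or $Jk$ unconstrained clients. Both algorithms use exact combinatorial optimization, which takes polynomial time for $k\le2$. For $k=3$, no polynomial-time policy attains such regret unless NP = RP.

## 1. Introduction

In federated learning (FL), a server trains models by aggregating updates computed on client devices. The devices differ in speed and often run on batteries. The server must learn which of them are fast while making each battery last through training. We consider $N$ clients, $T$ rounds and $J$ models, each of which needs $k$ clients per round, and we write $K=Jk$. Three difficulties arise.

First, a group waits for its straggler, so mean delays do not determine its performance. Two clients with constant delay $0.5$ form a pair with delay $0.5$. Two clients with independent Bernoulli$(0.4)$ delays have smaller means, but their expected maximum is $0.64$. Ranking clients by mean delay can therefore incur linear regret.

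Second, the budgets may leave no slack. The server then has no energy to reserve as a safety margin. Postponing a slow client can also make the remaining rounds impossible to fill, since a client trains at most once per round.

Third, every selected client contributes an estimation error and a deviation from its planned energy use. Adding these up client by client gives a bound that grows with $k$, although the delay of a group stays bounded.

Zhu, Zhang, Jiao, Xue and Zhang [1] formulated this problem and proposed the EACS-FL algorithm. Their main result, Theorem 4, bounds its time-averaged regret by

$$\frac{\mathcal B}{V}+Nc_{\max}D_{\max}+O\!\left(\frac{NK^3\Delta_{\max}\ln T}{\Delta_{\min}^2\,T}\right).\tag{1}$$

Here $V$ is a control parameter, $\mathcal B$ is a drift constant, $c_{\max}$ and $D_{\max}$ bound energy and delay, and $\Delta_{\min},\Delta_{\max}$ are the extreme gaps. The second term does not vanish for any $V$. Their Assumption 1 also requires that every client can afford to train in every round, so the second difficulty is outside their analysis.

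We remove both the non-vanishing terms and that assumption. For delays in $[0,1]$ that are independent across clients and i.i.d. over time, and with exact optimization in each round, we prove the following.

- **Every feasible budget.** With fixed, known energies, cumulative regret $43\sqrt{JNT}$ is attainable with all groups filled and all budgets respected (Theorem 1). The bound has no logarithm and does not depend on $k$, the budgets or a Slater margin.
- **Random energy.** With a known bound $\nu$ on the peak-to-mean ratio, regret $28\sqrt{\nu JNT}$ is attainable with no violation, if groups may time out or $K$ clients are unconstrained (Theorem 2).
- **Non-binding budgets.** Under the assumption of [1], the cumulative regret is $O\big(\frac{JN}{\Delta}\log(2+\frac{T\Delta^2}{JN})\big)$, where $\Delta$ is the smallest positive gap (Theorem 3).
- **Optimality.** Theorem 1 is tight up to an absolute constant whenever all clients can afford the same number $m\in[4KT/N,T]$ of rounds (Theorem 4).

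## 2. Related works

Xia et al. [2] and Huang et al. [3] apply bandit methods to client selection under fairness constraints. Xu and Wang [4] manage long-term energy with virtual queues. Zhu et al. [1] combine such queues with confidence bounds on mean delays.

Without budgets, our problem is a combinatorial semi-bandit with a nonlinear objective. Chen et al. [5] treat such objectives through optimistic distribution functions. Merlis and Mannor [6] and Liu et al. [7] use variance information to reduce the dependence on the action size. Hu and Ghuge [8] recently obtained regret $O(G\sqrt{NT}\log^{3/2}(2NT))$ for strongly monotone problems with objective range $G$. Here $G=J$, and their model has no constraints linking different rounds. Audibert and Bubeck [9] remove the logarithm for ordinary bandits, and Ye et al. [10] adapt their index to semi-bandits.

Badanidiyuru et al. [11] introduce bandits with knapsacks. Their bound depends polynomially on the number of actions, which can be exponential here. Slivkins [12] studies individual budgets with one arm played per round. The closest budgeted result is that of Sankararaman and Slivkins [13]. For additive rewards, matroid actions and smallest budget $B=\widetilde\Omega(N+\sqrt{NT})$, they prove regret

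$$\widetilde O\big(\sqrt N\,(\mathrm{OPT}/\sqrt B+\sqrt{T+\mathrm{OPT}})\big),$$

where OPT is the optimal reward. Play in their model stops when a resource runs out.

Theorem 1 handles the non-additive straggler objective, allows arbitrarily small individual budgets and completes all $T$ rounds. Despite these constraints, its bound is smaller by a factor of order $\sqrt J\log^{3/2}(2NT)$ than the one that [8] gives for this objective without budgets. The results in [8,13] cover other problems that we do not address.

Several of our tools are borrowed. We use distributional optimism from [5], optimism in expectation from [9], and line-crossing bounds combined over scales as in [17]. The martingale behind re-solving appears in Jasin and Kumar [14]. Virtual queues and constraint tightening follow [15,16], and the change of measure follows [18]. The main new steps are a sensitivity bound that needs no slack (Lemma 3), the quota accounting that makes it applicable, and the analysis of queue prices scaled by individual budgets.

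## 3. System model and problem formulation

### 3.1. System overview

At the start of a round, the server forms disjoint groups of $k$ clients, one per model. The selected clients train and report their delays and energy use. Nothing is observed about the others. As in [1], a client's delay does not depend on the model it trains, so groups can be matched to models after selection.

### 3.2. System modeling

**Basic model.** Let $\mathcal N=\{1,\dots,N\}$ with $N\ge K$. An *assignment* $A$ is a family of at most $J$ disjoint $k$-subsets of $\mathcal N$. It is *complete* if it has $J$ groups. We write $i\in A$ if client $i$ belongs to one of its groups.

**Delay and energy.** If selected in round $t$, client $i$ has delay $D_i(t)\in[0,1]$ and uses energy $c_i(t)\in[0,1]$. Delay is measured in units of the timeout. The energy and budget $B_i$ of a client are measured in units of its known peak consumption. The server knows $T$ and the budgets.

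**Assumption 1.** The vectors $(D_i(t),c_i(t))_{i\in\mathcal N}$ are i.i.d. over $t$. Within a round, the delays $D_1(t),\dots,D_N(t)$ are independent.

This assumption holds throughout. The delay distributions are otherwise arbitrary and unknown.

### 3.3. Problem formulation

A policy chooses $A_t$ from past observations and its own randomness. The problem of [1], in expectation, is

$$\textbf{(P1)}\qquad\min\ \mathbb E\sum_{t=1}^T\Big[\sum_{S\in A_t}\max_{i\in S}D_i(t)+J-|A_t|\Big]$$

subject, almost surely, to

$$\sum_{t=1}^T\mathbb I\{i\in A_t\}\,c_i(t)\le B_i\quad\text{for all }i,\tag{2}$$

$$|A_t|=J\quad\text{for all }t.\tag{3}$$

Let **(P2)** be the same problem without (3). In (P2), an unserved model uses no energy and is charged the timeout $1$.

**Definition 1.** For either problem, $\mathrm{Reg}(T)$ is the expected cost of the policy minus the infimum of the expected cost over feasible policies that know the distributions.

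The benchmark may adapt to the past and change its assignment over time. Under the assumption of [1], the queues of EACS-FL stay at zero, and the quantity bounded in (1) is $V\,\mathrm{Reg}(T)/T$.

### 3.4. Problem transformation

Let $p_i(x)=\mathbb P(D_i(t)>x)$. The expected *saving* of a group is

$$g(S)=1-\mathbb E\max_{i\in S}D_i(t)=\int_0^1\prod_{i\in S}(1-p_i(x))\,dx .$$

Put $g(A)=\sum_{S\in A}g(S)$, and $g(\pi)=\mathbb E_{A\sim\pi}\,g(A)$ for a distribution $\pi$ on assignments. A round has expected cost $J-\mathbb E g(A_t)$. Regret is therefore lost saving, and it is always at most $JT$.

Fix $\eta\in(0,1/2]$. For the integers $\ell\ge0$ with $2^\ell\eta\le1/2$, set

$$\theta_\ell=2^\ell\eta,\qquad b_\ell=\frac{2(\ell+1)}{\theta_\ell}.$$

Let $X_{i,n}(x)$ count the delays exceeding $x$ among the first $n$ observations of client $i$. Define $L_{i,0}(x)=0$ and

$$L_{i,n}(x)=\max_\ell\frac{(X_{i,n}(x)-b_\ell)^+}{(1+\theta_\ell)\,n}\in[0,1].\tag{4}$$

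If client $i$ has trained $n_i(t)$ times before round $t$, the estimated saving is

$$\hat g_t(S)=\int_0^1\prod_{i\in S}\big(1-L_{i,n_i(t)}(x)\big)\,dx\in[0,1].$$

The integrand is a step function, so this is a finite sum. We extend $\hat g_t$ to assignments and distributions in the same way as $g$.

## 4. Budget-safe client selection algorithms

### 4.1. Basic solution

Suppose first that $c_i(t)=c_i>0$ is known. This is the case in the CPU energy model of [1] when data sizes and clock rates are fixed. Client $i$ then has a quota of

$$m_i=\min\{T,\lfloor B_i/c_i\rfloor\}$$

rounds, and feasibility of (P1) requires $\sum_im_i\ge KT$.

In each round we charge one unit of quota to a set $C$ of at least $K$ clients, of whom exactly $K$ train. Charging idle clients disposes of surplus quota at a controlled rate. Let

$$\mathcal C=\{C\subseteq\mathcal N:|C|\ge K\},\qquad\mathcal Y=\Big\{y\in[0,1]^N:\sum_iy_i\ge K\Big\}.$$

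The polytope $\mathcal Y$ is the convex hull of the indicator vectors $\mathbf 1_C$, $C\in\mathcal C$. Let $H_t(C)$ be the largest $\hat g_t(A)$ over complete assignments using only clients in $C$. For $y\in\mathcal Y$, define

$$f_t(y)=\max\big\{\mathbb E_{C\sim Q}H_t(C):\ Q\text{ a distribution on }\mathcal C,\ \mathbb E_{C\sim Q}\mathbf 1_C=y\big\}.\tag{5}$$

Algorithm 1 solves this linear program with $y$ equal to the remaining quota per remaining round.

For random energy, the quotas are not known in advance. Algorithm 2 instead charges each client a price proportional to its virtual queue divided by its own budget. It does not estimate mean energy.

### 4.2. Detailed algorithms

**Algorithm 1** (fixed energy). Initialize $r_i=m_i$. For $t=1,\dots,T$:

1. Set $s=T-t+1$ and $\sigma=\sum_ir_i-Ks$.
2. If $0<\sigma<N-K$, *trim*: lower the $r_i$ by $\sigma$ units in total, keeping them nonnegative integers.
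3. Set $y(t)=r/s$ and draw $C_t$ from an optimal solution of (5) at $y(t)$.
4. Play an assignment $A_t$ attaining $H_t(C_t)$ and record its delays.
5. Decrease $r_i$ by one for every $i\in C_t$.

Trimming removes any surplus so small that a single draw could overspend it.

**Algorithm 2** (random energy). Call client $i$ *unconstrained* if $B_i\ge T$. Among the other clients, discard those with $(1-\eta)B_i\le1$ and call the rest *metered*. For metered clients, set $\rho_i=((1-\eta)B_i-1)/T$ and $\Theta_i(1)=0$. For $t=1,\dots,T$:

1. Set $\lambda_i(t)=\Theta_i(t)/(\eta B_i)$ for metered clients and $\lambda_i(t)=0$ for unconstrained clients.
2. Among assignments with no discarded client, play an $A_t$ maximizing $\hat g_t(A)-\sum_{i\in A}\lambda_i(t)$. Break ties in favor of more groups.
3. Record the delays. For metered clients, set
$$\Theta_i(t+1)=\big[\Theta_i(t)+\mathbb I\{i\in A_t\}c_i(t)-\rho_i\big]^+ .$$

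**Remark 1.** Step 2 of Algorithm 2 is a weighted packing problem for $k$-sets. Dual separation for (5) maximizes $H_t(C)-\sum_{i\in C}\lambda_i$. Up to an additive constant, this is the maximum of $\hat g_t(A)-\sum_{i\in A}\lambda_i^+$ over complete assignments. For $k\le2$, these problems reduce to sorting or weighted matching. With rational data, both algorithms then run in polynomial time, by the equivalence of separation and optimization [19].

### 4.3. Theoretical analysis

**Theorem 1.** *Suppose that Assumption 1 holds, the energies are fixed and known, and $\sum_im_i\ge KT$. With $\eta=\min\{1/2,\,4\sqrt{N/(JT)}\}$, Algorithm 1 satisfies (2) and (3), and its regret for (P1) obeys*

$$\mathrm{Reg}(T)\le\min\big\{JT,\ 43\sqrt{JNT}\big\}.$$

The proof is in Appendix A.2. The condition $\sum_im_i\ge KT$ is necessary for feasibility, so the theorem covers every feasible budget vector.

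**Theorem 2.** *Suppose that Assumption 1 holds and $\mathbb Ec_i(t)\ge1/\nu$ for all $i$, where $\nu\ge1$ is known. Run Algorithm 2 with $\eta=\min\{1/2,\,4\sqrt{\nu N/(JT)}\}$. On every sample path, (2) holds and every metered client has $\Theta_i(t)\le\eta B_i+1$. The regret for (P2) obeys*

$$\mathrm{Reg}(T)\le28\sqrt{\nu JNT}.$$

*If at least $K$ clients are unconstrained, then (3) also holds, and the same bound applies to (P1).*

The proof is in Appendix A.3. The next result returns to the setting of [1].

**Theorem 3.** *Suppose that Assumption 1 holds and $B_i\ge T$ for all $i$. Let $A^*$ be a best complete assignment. Let $\Delta$ be the smallest positive value of $g(A^*)-g(A)$ over complete $A$, assumed to exist. With the $\eta$ of Theorem 1, Algorithm 2 is feasible for (P1) and satisfies*

$$\mathrm{Reg}(T)\le\frac{JN}{\Delta}\left(736+128\log_2\max\Big\{1,\frac{T\Delta^2}{JN}\Big\}\right).$$

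The proof is in Appendix A.4. Compared with (1), the non-vanishing terms disappear, and $K^3\Delta_{\max}/\Delta_{\min}^2$ is replaced by $J/\Delta$.

### 4.4. Lower bounds

**Theorem 4.** *Let $c_i(t)=1$ and $B_i=m$ for all $i$, where $m$ is an integer with $4KT/N\le m\le T$. For every feasible policy for (P1) or (P2), there are independent Bernoulli delays under which*

$$\mathrm{Reg}(T)\ge\frac1{1000}\min\big\{JT,\sqrt{JNT}\big\}.$$

The proof is in Appendix A.5. For these budgets, Theorems 1 and 4 determine the minimax regret of (P1) up to an absolute constant. They do the same for the worst case over feasible budgets whenever $N\ge4K$.

**Proposition 1.** *Let $k=3$, let all budgets be unlimited, and fix $\gamma>0$. Unless NP = RP, no policy for (P1) runs in polynomial time and has regret at most $\mathrm{poly}(N)\,T^{1-\gamma}$ on all instances satisfying Assumption 1.*

The proof is in Appendix A.6.

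## 5. Conclusion

For independent, stationary delays and fixed, known energies, every feasible budget vector admits regret $O(\sqrt{JNT})$ with all groups filled. When $N\ge4K$ and $JT\ge N$, this order is unavoidable even with unlimited energy. Hard individual budgets thus increase the worst-case regret by at most a constant factor in that range.

We have not shown that the factor $\sqrt\nu$ in Theorem 2 is necessary. We also leave open (P1) with random energy and fewer than $K$ unconstrained clients. Our results concern delay and energy and make no claim about the accuracy of the trained models.

## Appendix

We repeatedly use $(a-b)^+\le a^2/(4b)$, valid for real $a$ and $b>0$.

### A.1. The delay estimates

Selection in a round is independent of that round's outcomes. Hence the delays observed from a client, continued by independent copies after its last participation, form an i.i.d. sequence. We define $L_{i,n}$ for all $n$ from this sequence.

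**Lemma 1.** *Let $X_n$ be the partial sums of i.i.d. Bernoulli$(p)$ variables, and define $L_n$ by (4). Then*

(a) $\mathbb E\big[\sup_n((L_n-p)^+)^2\big]\le\eta^2p^2$;

(b) *for $2\eta\le\varepsilon\le1$,*

$$\sum_{n\ge0}\mathbb E\big((1-\varepsilon)p-L_n\big)^+\le\psi(\varepsilon):=\frac{32\log_2(\varepsilon/\eta)+56}{\varepsilon}.$$

**Proof.** Both claims are immediate for $p=0$, so let $p>0$.

(a) For $w>0$, the process $(1+w)^{X_n}e^{-npw}$ is a nonnegative supermartingale starting at $1$. Since $(1+w)\ln(1+w)\ge w$, the maximal inequality gives

$$\mathbb P\big(\exists n:X_n\ge(1+w)np+b\big)\le(1+w)^{-b}.$$

Let $U=\sup_n(L_n-p)^+/p$. Take $1+w=(1+\theta_\ell)(1+u)$ and $b=b_\ell$, and use $(1+\theta_\ell)^{1/\theta_\ell}\ge2$. A union bound yields

$$\mathbb P(U>u)\le\sum_\ell4^{-\ell-1}(1+u)^{-b_\ell}\qquad(u\ge0).$$

Every $b_\ell$ is at least $4$, and for $b\ge4$,

$$\int_0^\infty2u(1+u)^{-b}\,du=\frac2{(b-1)(b-2)}\le\frac{16}{3b^2}.$$

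Therefore $\mathbb EU^2\le\frac{\eta^2}3\sum_{\ell\ge0}(\ell+1)^{-2}\le\eta^2$.

(b) Since $L_n\ge0$,

$$\big((1-\varepsilon)p-L_n\big)^+=p\int_\varepsilon^1\mathbb I\{L_n<(1-u)p\}\,du .$$

Fix $u\in[\varepsilon,1]$ and put $w=u/2\in[\eta,1/2]$. Choose $\ell$ with $w/2<\theta_\ell\le w$. Then $b_\ell\le8\log_2(u/\eta)/u$.

For $n\ge1$, the event $L_n<(1-u)p$ implies $X_n<b_\ell+(1-w)np$. As $\mathbb Ee^{-wX_n}\le e^{-np(w-w^2/2)}$, its probability is at most $e^{wb_\ell-npw^2/2}$. Comparing the sum with an integral,

$$\begin{aligned}p\sum_{n\ge0}\mathbb P\big(L_n<(1-u)p\big)&\le1+\int_0^\infty\min\{1,e^{wb_\ell-vw^2/2}\}\,dv\\&=1+\frac{2(wb_\ell+1)}{w^2}\le1+\frac{32\log_2(u/\eta)+8}{u^2}.\end{aligned}$$

Integrating over $u\in[\varepsilon,1]$ proves the claim, because $1+8+32/\ln2<56$. □

**Lemma 2.** *For any policy, the following hold.*

(a) *For each group $S$, there is a random variable $W(S)\ge0$ with $\mathbb EW(S)^2\le\eta^2$ such that $\hat g_t(S)\ge g(S)-W(S)$ for all $t$.*

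(b) *For $2\eta\le\varepsilon\le1$, there are random variables $e_t\ge0$ with $\mathbb E\sum_te_t\le N\psi(\varepsilon)$ such that $\hat g_t(A_t)\le g(A_t)+\varepsilon J+e_t$.*

**Proof.** For $a_i,a_i'\in[0,1]$, replacing $a_i'$ by $\min\{a_i,a_i'\}$ and telescoping gives

$$\prod_ia_i-\prod_ia_i'\le\sum_i(a_i-a_i')^+\prod_{j\ne i}a_j.\tag{6}$$

(a) By (6), we may take

$$W(S)=\int_0^1\sum_{i\in S}\sup_n\big(L_{i,n}(x)-p_i(x)\big)^+\prod_{j\in S\setminus\{i\}}(1-p_j(x))\,dx.$$

Minkowski's inequality and Lemma 1(a) give

$$\|W(S)\|_2\le\eta\int_0^1\sum_{i\in S}p_i(x)\prod_{j\in S\setminus\{i\}}(1-p_j(x))\,dx\le\eta.$$

The last step holds because the integrand is the probability that exactly one delay in $S$ exceeds $x$.

(b) Consider independent events with probabilities $p_i(x)$, and retain each one that occurs independently with probability $1-\varepsilon$. If any occurs, at least one is retained with probability at least $1-\varepsilon$. Hence

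$$\prod_{i\in S}\big(1-(1-\varepsilon)p_i(x)\big)\le\prod_{i\in S}(1-p_i(x))+\varepsilon.$$

Together with (6), this proves the inequality with

$$e_t=\sum_{i\in A_t}\int_0^1\big((1-\varepsilon)p_i(x)-L_{i,n_i(t)}(x)\big)^+dx.$$

Each pair $(i,n)$ occurs at most once in $\sum_te_t$, so Lemma 1(b) bounds its expectation. □

Take $\varepsilon=2\eta$, so that $\psi(\varepsilon)=44/\eta$. For every deterministic distribution $\pi$ on assignments, Lemma 2 gives

$$Tg(\pi)-\mathbb E\sum_tg(A_t)\le\mathbb E\sum_t\big[\hat g_t(\pi)-\hat g_t(A_t)\big]+3\eta JT+\frac{44N}\eta.\tag{7}$$

### A.2. Proof of Theorem 1

The polytope $\mathcal Y$ is defined by the nonnegativity of $2N+1$ affine functions, namely $y_i$, $1-y_i$ and $\sum_iy_i-K$. Denote them by $z_a(y)$. The next lemma compares two values of $f_t$ through a quantity that does not involve the estimates.

**Lemma 3.** *For all $y',y\in\mathcal Y$ and $\delta\ge0$,*

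$$f_t(y')-f_t(y)\le\omega_\delta(y',y):=\delta J+\sum_a\big(z_a(y')-(1+\delta)z_a(y)\big)^+ .$$

**Proof.** Drop the index $t$. The function $H$ is monotone and takes values in $[0,J]$. Moreover,

$$H(C')\ge H(C)-1\quad\text{if }C,C'\in\mathcal C\text{ and }|C\setminus C'|\le1.\tag{8}$$

Indeed, a best assignment in $C$ loses at most one client on passing to $C'$. Since $|C'|\ge K$, an unused member of $C'$ can replace it, and only one group changes.

If $N=K$, then $\mathcal Y$ is a point and the lemma is trivial. Otherwise $\mathcal Y$ has nonempty interior. As $f$ is piecewise linear and continuous on $\mathcal Y$, we may assume that $y$ is interior.

Linear programming duality gives $\lambda\in\mathbb R^N$ and $\zeta\in\mathbb R$ such that

$$H(C)\le\zeta+\lambda\cdot\mathbf 1_C\quad(C\in\mathcal C),\qquad f(y)=\zeta+\lambda\cdot y.$$

The inequality is an equality for every set in the support of an optimal distribution at $y$. Call these *support sets*. Let $C_0$ consist of $K$ clients with the smallest $\lambda_i$, and put $\mu=\max_{i\in C_0}\lambda_i$. We establish three bounds.

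- *Every $\lambda_i$ is nonnegative.* Since $y_i<1$, some support set $C$ omits $i$. Then $\lambda_i\ge H(C\cup\{i\})-H(C)\ge0$.
- *We have $\mu\le1$.* If a support set has more than $K$ members, deleting one and applying (8) shows that each member has $\lambda_i\le1$. Such a set exists because $\sum_iy_i>K$.
- *We have $\lambda_i\le\mu+1$ for $i\notin C_0$.* Since $y_i>0$, some support set $C$ contains $i$. If $|C|>K$, then $\lambda_i\le1$ as above. Otherwise there is $j\in C_0\setminus C$. Exchanging $i$ for $j$ and applying (8) gives $\lambda_i\le\lambda_j+1$.

For every $v\in\mathbb R^N$,

$$\lambda\cdot(v-\mathbf 1_{C_0})=\sum_{i\notin C_0}(\lambda_i-\mu)v_i+\sum_{i\in C_0}(\mu-\lambda_i)(1-v_i)+\mu\Big(\sum_iv_i-K\Big).$$

By the three bounds, the right side is $\sum_a\alpha_az_a(v)$ with all $\alpha_a\in[0,1]$. At $v=y$, dual feasibility for $C_0$ gives

$$\sum_a\alpha_az_a(y)=f(y)-\zeta-\lambda\cdot\mathbf 1_{C_0}\le f(y)-H(C_0)\le J.$$

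Finally, $f(y')\le\zeta+\lambda\cdot y'$. Therefore

$$\begin{aligned}f(y')-f(y)&\le\sum_a\alpha_a\big(z_a(y')-z_a(y)\big)\\&=\delta\sum_a\alpha_az_a(y)+\sum_a\alpha_a\big(z_a(y')-(1+\delta)z_a(y)\big)\le\omega_\delta(y',y).\quad\square\end{aligned}$$

**Feasibility.** We show that $0\le r_i\le s$ and $\sigma\ge0$ at the start of every round. This holds initially and is preserved by trimming.

If $r_i=0$, then $i\notin C_t$. If $r_i=s$, then $i\in C_t$. So the bounds on $r_i$ persist.

After Step 2, the surplus is either zero or at least $N-K$. The round lowers it by $|C_t|-K\le N-K$. If it is zero, then $\sum_iy_i(t)=K$, which forces $|C_t|=K$. Thus the surplus stays nonnegative, and once zero it stays zero. In particular, trimming occurs at most once.

It follows that $y(t)\in\mathcal Y$ in every round. Each assignment is complete, and client $i$ trains at most $m_i$ times.

**Fluctuation of the quotas.** Let $y^-(t)$ be $r/s$ before Step 2, and put $y^\circ=y^-(1)=(m_i/T)_i$. Let $\tau$ be the round of trimming, with $\tau=\infty$ if there is none. For $u<T$, since $z_a$ is affine,

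$$z_a(y^-(u+1))-z_a(y(u))=\frac{z_a(y(u))-z_a(\mathbf 1_{C_u})}{T-u}.\tag{9}$$

Given the past, $z_a(\mathbf 1_{C_u})$ has mean $z_a(y(u))$. It lies in $[0,M_a]$, where $M_a=1$ for the first $2N$ functions and $M_a=N-K$ for the last. The increment (9) therefore has conditional mean zero and conditional variance at most $M_az_a(y(u))/(T-u)^2$.

Fix $t$, and put $s=T-t+1$ and $\tilde y=y^-(t\wedge\tau)$. The stopped process $z_a(y^-(u\wedge\tau))$ is a nonnegative martingale, so

$$\mathbb E\big(z_a(\tilde y)-z_a(y^\circ)\big)^2\le M_az_a(y^\circ)\sum_{j\ge s}j^{-2}\le\frac{2M_az_a(y^\circ)}s.$$

For $0<\delta\le1$ and $z^\circ>0$,

$$\big(z^\circ-(1+\delta)z\big)^+=\big((1+\delta)(z^\circ-z)-\delta z^\circ\big)^+\le\frac{(z^\circ-z)^2}{\delta z^\circ}.$$

If $z^\circ=0\le z$, the left side vanishes. Since $\sum_aM_a\le3N$, we obtain

$$\mathbb E\,\omega_\delta(y^\circ,\tilde y)\le\delta J+\frac{6N}{\delta s}.\tag{10}$$

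If $\tau>t$, then $\tilde y=y(t)$. If $\tau\le t$, there are two further moves.

- Trimming takes $\tilde y$ to $y(\tau)$. It lowers the coordinates by less than $N/(T-\tau+1)$ in total, so $\omega_0(\tilde y,y(\tau))\le2N/(T-\tau+1)$.
- The process then runs from $y(\tau)$ to $y(t)$ without trimming. Conditionally on the history at $\tau$, the proof of (10) gives the same bound for $\omega_\delta(y(\tau),y(t))$.

Apply Lemma 3 to each move, with $\delta=\sqrt{6N/(Js)}$ for the two martingale moves. If $\delta\le1$, this gives

$$\mathbb E\big[f_t(y^\circ)-f_t(y(t))\big]\le4\sqrt{\frac{6JN}s}+\mathbb E\left[\frac{2N\,\mathbb I\{\tau\le t\}}{T-\tau+1}\right].$$

If $\delta>1$, the inequality still holds, because its left side is at most $J<\sqrt{6JN/s}$. Summing over $t$,

$$\sum_t\mathbb E\big[f_t(y^\circ)-f_t(y(t))\big]\le8\sqrt{6JNT}+2N.\tag{11}$$

**Regret.** Take any feasible benchmark policy. Let $\pi$ be the law of its assignment in a uniformly random round. Its expected saving is $Tg(\pi)$, and $\mathbb P_\pi(i\in A)\le y_i^\circ$.

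Enlarge the client set of $A\sim\pi$ by adding each absent client $i$ with the probability that raises its marginal to $y_i^\circ$. This produces a feasible distribution in (5), so $\hat g_t(\pi)\le f_t(y^\circ)$. Given the past, $\hat g_t(A_t)$ has mean $f_t(y(t))$. Combining (7) and (11),

$$\mathrm{Reg}(T)\le8\sqrt{6JNT}+2N+3\eta JT+44N/\eta.$$

If $JT\ge64N$, then $\eta=4\sqrt{N/(JT)}$, and the right side is at most

$$\big(8\sqrt6+\tfrac14+12+11\big)\sqrt{JNT}<43\sqrt{JNT}.$$

Otherwise $\mathrm{Reg}(T)\le JT\le8\sqrt{JNT}$. □

### A.3. Proof of Theorem 2

Write $I_i(t)=\mathbb I\{i\in A_t\}$ and $\bar c_i=\mathbb Ec_i(t)$.

**Feasibility.** A selected client has price at most $1$, since otherwise deleting its group would improve the objective. A queue can therefore grow only when it is at most $\eta B_i$, which gives $\Theta_i(t)\le\eta B_i+1$. For a metered client, it follows that

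$$\sum_tI_i(t)c_i(t)\le T\rho_i+\Theta_i(T+1)\le B_i.$$

The other clients satisfy (2) trivially.

If $K$ clients are unconstrained, any incomplete assignment leaves at least $k$ of them idle. Adding them as a group does not lower the objective. The tie-breaking rule then ensures (3).

**Comparator.** Let $\pi$ be the law of a feasible benchmark policy's assignment in a uniformly random round. Taking expectations in (2) gives $\mathbb P_\pi(i\in A)\le B_i/(\bar c_iT)$. Put $\rho_i=0$ for discarded clients.

First delete each group with probability $\eta$. Then visit the metered and discarded clients in turn. If the marginal of client $i$ exceeds $\rho_i/\bar c_i$, delete its group with just the probability needed to remove the excess. That excess is at most $1/(\bar c_iT)\le\nu/T$, and deletions never raise a marginal.

The resulting law $\pi'$ uses no discarded client. Its marginals $y_i'$ satisfy $\bar c_iy_i'\le\rho_i$ for metered clients, and

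$$Tg(\pi')\ge Tg(\pi)-\eta JT-\nu N.\tag{12}$$

**Drift.** For a metered client, $\Theta_i(t+1)\le[\Theta_i(t)+I_i(t)c_i(t)-\bar c_iy_i']^+$. Both $I_i(t)c_i(t)$ and $\bar c_iy_i'$ lie in $[0,1]$, so

$$\Theta_i(t+1)^2\le\Theta_i(t)^2+2\Theta_i(t)\big(I_i(t)c_i(t)-\bar c_iy_i'\big)+I_i(t)c_i(t)+\bar c_iy_i'.$$

Summed over $t$, each of the last two terms is at most $B_i$. Also, $c_i(t)$ is independent of $(\Theta_i(t),I_i(t))$. Summing, taking expectations and dividing by $2\bar c_i\eta B_i$ gives

$$\mathbb E\sum_t\lambda_i(t)\big(y_i'-I_i(t)\big)\le\frac1{\eta\bar c_i}\le\frac\nu\eta.$$

By the choice of $A_t$,

$$\hat g_t(\pi')-\hat g_t(A_t)\le\sum_{i\text{ metered}}\lambda_i(t)\big(y_i'-I_i(t)\big).$$

Apply (7) to $\pi'$ and use (12) to get

$$\mathrm{Reg}(T)\le4\eta JT+45\nu N/\eta+\nu N.$$

If $JT\ge64\nu N$, this is at most $(16+\frac{45}4+\frac18)\sqrt{\nu JNT}<28\sqrt{\nu JNT}$. Otherwise $\mathrm{Reg}(T)\le JT\le8\sqrt{\nu JNT}$. □

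### A.4. Proof of Theorem 3

All prices vanish, so $A_t$ is a complete assignment maximizing $\hat g_t$. The regret is $\mathbb E\sum_t\Delta_t$, where $\Delta_t=g(A^*)-g(A_t)$.

If $JT<64N$, then $\mathrm{Reg}(T)\le64N\le64JN/\Delta$, since $\Delta\le J$. So assume $\eta=4\sqrt{N/(JT)}$. If $\Delta<8J\eta$, then (7) gives

$$\mathrm{Reg}(T)\le23\sqrt{JNT}\le736JN/\Delta.$$

Otherwise, put $\varepsilon=\Delta/(4J)\in[2\eta,1]$ and $W^*=\sum_{S\in A^*}W(S)$. Lemma 2 gives $\|W^*\|_2\le J\eta$ and $\Delta_t\le W^*+\Delta/4+e_t$. If $\Delta_t>0$, then $\Delta_t\ge\Delta$, and so

$$\Delta_t/2\le W^*-\Delta/4+e_t\le(W^*)^2/\Delta+e_t.$$

The resulting bound on $\Delta_t$ also holds when $\Delta_t=0$. Hence

$$\mathrm{Reg}(T)\le\frac{2TJ^2\eta^2}\Delta+2N\psi(\varepsilon)=\frac{JN}\Delta\big(480+256\log_2(\varepsilon/\eta)\big).$$

The theorem follows from $(\varepsilon/\eta)^2\le T\Delta^2/(JN)$. □

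### A.5. Proof of Theorem 4

Set

$$q=\frac{KT}{Nm}\le\frac14,\qquad p=\frac1{2k},\qquad d=\frac1{40k}\min\Big\{1,\sqrt{\frac N{JT}}\Big\}.$$

Make each client *fast* independently with probability $q$, and *slow* otherwise. Fast clients have Bernoulli$(p-d)$ delays and slow clients have Bernoulli$(p)$ delays. It suffices to bound the regret averaged over these types.

Let $g_0=(1-p)^k\ge1/2$ and $\beta=d/(1-p)\in[d,2d]$. A group with $j$ fast clients saves $g_0(1+\beta)^j$. Since $k\beta\le1/20$,

$$1+j\beta\le(1+\beta)^j\le1+e^{1/20}j\beta.\tag{13}$$

**An informed schedule.** List the fast clients first. Fill a $K\times T$ table row by row, giving each client $m$ consecutive cells until the table is full. As $m\le T$, no column repeats a client. The columns therefore give a feasible schedule of complete assignments.

If $F$ clients are fast, they occupy $m\min\{F,R\}$ cells, where $R=\mathbb EF=KT/m\ge1$. Now

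$$\mathbb E\min\{F,R\}=R-\tfrac12\mathbb E|F-R|\ge R-\tfrac12\sqrt R\ge R/2.$$

By (13), the benchmark saves at least $g_0(JT+\beta KT/2)$ on average.

**The learner.** Let $n_i\le m$ be the total participation of client $i$, and put $a_i=\mathbb E[n_i\mid i\text{ slow}]$. Then $\sum_ia_i\le KT/(1-q)\le4KT/3$. The Bernoulli divergence satisfies

$$\mathrm{kl}(p,p-d)\le\frac{d^2}{(p-d)(1-p+d)}\le8kd^2.$$

Condition on the other clients' types and apply the chain rule. The divergence of the law of the history given that $i$ is slow, relative to its law given that $i$ is fast, is then at most $8kd^2a_i$. Pinsker's inequality gives

$$\mathbb E[n_i\mid i\text{ fast}]\le a_i+2md\sqrt{ka_i}.$$

By Cauchy–Schwarz, the expected total participation of fast clients is at most

$$q\sum_i\big(a_i+2md\sqrt{ka_i}\big)\le KT\Big(\frac13+\frac{4dk}{\sqrt3}\sqrt{\frac{JT}N}\Big)\le0.392\,KT.$$

The learner serves at most $JT$ groups, and $0.392\,e^{1/20}<0.42$. By (13), it saves at most $g_0(JT+0.42\,\beta KT)$ on average. The average regret is therefore at least

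$$0.08\,g_0\beta KT\ge0.04\,dKT=\min\{JT,\sqrt{JNT}\}/1000.\quad\square$$

### A.6. Proof of Proposition 1

Deciding whether the vertices of a graph can be partitioned into triangles is NP-complete [20]. Take a graph with $N=3J$ vertices and edges $E_1,\dots,E_M$. Put $\xi=1/(2M)$ and $a_h=(1+\xi)^{h-1}/2$.

Starting at $0$, lay out consecutive half-open intervals of lengths $1/(8Ma_h^3)\le1/M$, for $h=1,\dots,M$. On interval $h$, let

$$\mathbb P(D_i\le x)=a_h(1+\xi)^{\mathbb I\{i\in E_h\}}.$$

After the last interval, let this probability be $1$. These are distribution functions, because $a_h(1+\xi)=a_{h+1}$ and $(1+\xi)^M<2$.

Interval $h$ contributes $(1+\xi)^{|S\cap E_h|}/(8M)$ to the saving of a triple $S$. A complete assignment covers every vertex once, so

$$g(A)=\text{constant}+\frac{\text{number of edges inside the groups of }A}{32M^3}.$$

If a triangle partition exists, every round that does not play one incurs regret at least $1/(32M^3)$. For some $T$ polynomial in $N$, the assumed policy has regret at most $T/(128M^3)$. It then plays a triangle partition with probability at least $3/4$.

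The distributions have rational descriptions of polynomial size and can be sampled with negligible error. Simulating the policy and checking its assignments thus decides the problem in randomized polynomial time with one-sided error. □

## References

[1] K. Zhu, F. Zhang, L. Jiao, B. Xue, L. Zhang, Client selection for federated learning using combinatorial multi-armed bandit under long-term energy constraint, Comput. Netw. 250 (2024) 110512.

[2] W. Xia, T.Q.S. Quek, K. Guo, W. Wen, H.H. Yang, H. Zhu, Multi-armed bandit-based client scheduling for federated learning, IEEE Trans. Wireless Commun. 19 (11) (2020) 7108–7123.

[3] T. Huang, W. Lin, W. Wu, L. He, K. Li, A. Zomaya, An efficiency-boosting client selection scheme for federated learning with fairness guarantee, 2020, arXiv:2011.01783.

[4] J. Xu, H. Wang, Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective, IEEE Trans. Wireless Commun. 20 (2) (2021).

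[5] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu, Combinatorial multi-armed bandit with general reward functions, in: NeurIPS, 2016.

[6] N. Merlis, S. Mannor, Batch-size independent regret bounds for the combinatorial multi-armed bandit problem, in: COLT, 2019.

[7] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J.C.S. Lui, W. Chen, Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms, in: NeurIPS, 2022.

[8] T. Hu, R. Ghuge, Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback, 2026, arXiv:2610.17320.

[9] J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, in: COLT, 2009.

[10] Z. Ye, R. Wang, X. Liu, S. Li, Near-optimal regret for efficient stochastic combinatorial semi-bandits, 2025, arXiv:2508.06247.

[11] A. Badanidiyuru, R. Kleinberg, A. Slivkins, Bandits with knapsacks, in: FOCS, 2013.

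[12] A. Slivkins, Dynamic ad allocation: Bandits with budgets, 2013, arXiv:1306.0155.

[13] K.A. Sankararaman, A. Slivkins, Combinatorial semi-bandits with knapsacks, in: AISTATS, 2018.

[14] S. Jasin, S. Kumar, A re-solving heuristic with bounded revenue loss for network revenue management with customer choice, Math. Oper. Res. 37 (2) (2012).

[15] M.J. Neely, Stochastic Network Optimization with Application to Communication and Queueing Systems, Morgan & Claypool, 2010.

[16] X. Liu, B. Li, P. Shi, L. Ying, An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints, in: NeurIPS, 2021.

[17] S.R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Statist. 49 (2) (2021).

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM J. Comput. 32 (1) (2002).

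[19] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[20] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979, Problem GT11.
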